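# Smoothed complexity of the level-set value function for sparse optimization problems with least-squares constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level-set methods minimize a gauge $p$ subject to $\|Ax-b\|\le\varrho$ by solving an equation $\varphi(\lambda)=\varrho$, where $\varphi(\lambda)$ is the residual norm of a regularized least-squares problem. For polyhedral $p$ the residual is piecewise affine in $\lambda$, but it can have exponentially many breakpoints. We bound their expected number when $b$ is fixed and $A\in\mathbb R^{m\times n}$ is an arbitrary matrix with columns of norm at most one, perturbed by independent $N(0,\sigma^2)$ entries.

(i) For every finite-valued polyhedral gauge, the expected number of breakpoints per unit of $\log\lambda$ is at most polynomial in $m$ and $n$, linear in $1/\sigma$, and linear in a quantity $\chi(p)$ that depends only on the cones on which $p$ is linear. For the sorted $\ell_1$ norm, the fused Lasso on any graph and all submodular norms, with arbitrary weights, the bound is $O(n^2/\sigma)$ when $n\ge m$ and $\sigma\le(m+\log n)^{-1/2}$.

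(ii) For the $\ell_1$ norm with $n\ge 2m\ge4$ and $2^{-m/4}\le\sigma\le1$, the largest possible expected number of breakpoints on the whole path is $m+\sqrt m/\sigma$, up to powers of $\log(n/\sigma)$.

As a consequence, if $\varrho$ is also randomly perturbed, a safeguarded secant method on a fixed bracket returns an exact solution after a logarithmic expected number of subproblems.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\{p(x)\mid \|Ax-b\|\le\varrho\},\tag{CP}$$

with data $A\in\mathbb R^{m\times n}$, $b\ne0$ and $\varrho>0$. Throughout, $p$ is a finite-valued polyhedral gauge, that is, $p(x)=\max_{w\in D}\langle w,x\rangle$ for a polytope $D$ containing the origin. Standard examples are the $\ell_1$ norm, the fused Lasso penalty [21] and the sorted $\ell_1$ norm [7].

The level-set method of Li, Sun and Toh [15], a relative of the method in [6], reduces (CP) to the regularized problems

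$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\lambda p(x),\qquad\lambda>0.\tag{P$_\lambda$}$$

All solutions $x(\lambda)$ of (P$_\lambda$) share the residual $y(\lambda)=b-Ax(\lambda)$. The *value function* is $\varphi(\lambda)=\|y(\lambda)\|$, and $x(\lambda)$ solves (CP) whenever $\varphi(\lambda)=\varrho$. Li, Sun and Yuan [14] proved that $\varphi$ is piecewise smooth near the root and has a positive Clarke Jacobian there, and they deduced fast local convergence of the secant method. The positivity has since been extended to non-polyhedral gauges [17].

These results do not say how many pieces there are, or how close to the root one must be before a single piece is left. Call $\lambda$ a *breakpoint* if the piecewise affine map $y$ is not differentiable there. Let $N(\lambda_1,\lambda_2)$ be the number of breakpoints in $(\lambda_1,\lambda_2)$, and let $N=N(0,\infty)$. Between breakpoints $\varphi^2$ is affine in $\lambda^2$, so one secant step in these variables is exact. For the $\ell_1$ norm and generic data, $N$ is also the number of pivots of the homotopy method [10], which solves (CP) for all noise levels at once.

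Mairal and Yu [18] showed that the $\ell_1$ path can have $(3^n+1)/2$ pieces. To see whether such behavior survives small errors in the data, we use the model of Spielman and Teng [20].

**Assumption A.** The vector $b$ is fixed, and $A=\bar A+\sigma G$. Here $\sigma>0$, the columns of the fixed matrix $\bar A$ have norm at most one, and $G$ has independent standard normal entries.

The closest earlier results concern the $\ell_1$ norm. For $m\ge n$, $\|\bar A\|\le1$ and $\sigma=\sigma_0/\sqrt m$, Li and Singer [16] proved that $N=O(m^{1.1}(n/(\delta\sigma_0))^6)$ with probability $1-\delta$. Sharma [19, Theorem 5.9] bounded the expectation by $O(mn^{5/2}\sigma_0^{-2}(1+\log(mn/\sigma_0)))$, where $\sigma_0$ is the noise parameter of that paper, and left the optimal rate open. Both arguments follow individual coordinates as they enter or leave the support. This does not capture a nonseparable penalty, whose breakpoints also come from groups of coordinates that merge or split.

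We prove the following under Assumption A.

1. For every polyhedral gauge and all $m,n,\sigma$,
$$\mathbb E\,N(\lambda_1,\lambda_2)\le C\chi(p)\,(n+\sqrt{mn})\big(\sigma^{-1}+\sqrt{m+\log n}\,\big)\log(\lambda_2/\lambda_1)$$
(Theorem 3.6). No rank or conditioning assumption is made on $\bar A$. We have $\chi(p)\le2n$ for sorted $\ell_1$, fused and submodular penalties, whatever their weights. Neither the exponent of $1/\sigma$ nor that of $\chi(p)$ can be lowered (Section 5).

2. For the $\ell_1$ norm with $n\ge2m\ge4$ and $2^{-m/4}\le\sigma\le1$,
$$\frac{c\,(m+\sqrt m/\sigma)}{\log^5(n/\sigma)}\ \le\ \sup_{\bar A,\,b}\mathbb E\,N\ \le\ C\,(m+\sqrt m/\sigma)\log^{5/2}(n/\sigma)$$
(Theorems 4.5 and 5.2). This determines the smoothed complexity of the Lasso path in this range, up to logarithms. The exponent of $1/\sigma$ is $1$, whereas the optimal exponent for the simplex method is $1/2$ [2].

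3. If $\log\varrho$ is independent of $A$ and has a bounded density, a safeguarded secant method on a fixed bracket solves (CP) exactly with a logarithmic expected number of subproblems (Theorem 6.1).

Several ingredients come from elsewhere. Gaussian integration by parts with respect to the design matrix is used in statistics [4]. Bounding the length of a path by the geometry of a normal fan is in the spirit of [8]. Section 4 combines the deletion of columns, as in [16] and the sampling lemma of [12], with a perceptron covering argument [22]. The lower bound uses the iterated reflections of [5], which were brought into smoothed analysis in [13].

Section 2 collects preliminaries, and Section 3 treats general polyhedral gauges. Sections 4 and 5 give the sharp upper bound for the $\ell_1$ norm and the lower bounds. Section 6 analyzes the secant method, and Section 7 concludes.

**Notation.** The columns of $A,\bar A,G$ are $a_j,\bar a_j,g_j$, and $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\Pi_Q$ is the metric projection onto $Q$. Faces of polyhedra are nonempty and include the polyhedron itself. The letters $C,c$ denote positive absolute constants that may change from line to line.

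## 2. Preliminaries

Let $Q=\{u\in\mathbb R^m\mid A^Tu\in D\}$. The next lemma is essentially [14, Proposition 3.2 and Lemma 4.1].

**Lemma 2.1.** *We have $y(\lambda)=\lambda\Pi_Q(b/\lambda)$. The map $y$ is continuous and has finitely many affine pieces, on each of which*

$$y(\lambda)=q+\lambda h,\qquad\langle q,h\rangle=0,\qquad\varphi(\lambda)^2=\|q\|^2+\lambda^2\|h\|^2.\tag{2.1}$$

*Either $y\equiv0$, or $y$ never vanishes and $\log\varphi$ is a nondecreasing $1$-Lipschitz function of $\log\lambda$.*

*Proof.* The first formula is duality. If $\Pi_Q(b/\lambda)$ lies in the relative interior of a face, it is the projection of $b/\lambda$ onto the affine hull of that face. This gives (2.1), where $h$ is the least-norm point of the affine hull and $q$ is the projection of $b$ onto its direction space. If $y(\lambda)=0$, then $0\in\partial p(x(\lambda))$, so $x(\lambda)$ is optimal for every parameter. Otherwise (2.1) gives $0\le\lambda\varphi'/\varphi\le1$. ∎

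We use three standard facts. Write $\nabla_j$ and $\operatorname{div}_j$ for the gradient and divergence with respect to $a_j$.

**(G1)** If $X:\mathbb R^{m\times n}\to\mathbb R^m$ is locally Lipschitz, and $X$ and its derivative grow at most polynomially, then $\mathbb E\operatorname{div}_jX(A)=\sigma^{-1}\mathbb E\langle g_j,X(A)\rangle$.

**(G2)** An $m\times k$ standard Gaussian matrix has norm greater than $\sqrt m+\sqrt k+s$ with probability at most $e^{-s^2/2}$ [9].

**(G3)** (Rice's formula [1].) Let $X(t)$ be a Gaussian process with $C^1$ paths on an interval, and suppose each $X(t)$ has a density $f_t$. Then the expected number of solutions of $X(t)=a$ is $\int f_t(a)\,\mathbb E[\,|\dot X(t)|\mid X(t)=a]\,dt$.

We also use that a continuous selection from finitely many locally Lipschitz maps is locally Lipschitz (cf. [11, Section 4.6]). Its derivative agrees with that of a selected map almost everywhere on the set where the two maps coincide.

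## 3. The number of breakpoints for polyhedral gauge functions

### 3.1. A condition number of the gauge

For a polytope $P\subset\mathbb R^n$, let $F(x)$ be the face on which $\langle\cdot,x\rangle$ is maximal. The normal cone of a face $F$ is $\mathcal N_F=\{x\mid F\subseteq F(x)\}$. It spans $V_F=(F-F)^\perp$, and its relative interior is $\{x\mid F(x)=F\}$.

**Definition 3.1.** A polytope $P$ is a *model* of $p$ if

- $p$ is linear on every normal cone of $P$, and
- every face $F$ of $P$ has a point $s_F$ such that $\{v\in\operatorname{aff}F\mid\|v-s_F\|_\infty<1\}\subseteq F$.

Let $\chi(p)$ be the infimum of all $R$ such that $[-R,R]^n$ contains a model of $p$.

A large multiple of $D$ is a model, so $\chi(p)<\infty$. The freedom to choose other models is what removes the weights of $p$ from our bounds.

**Proposition 3.2.**

(i) *Suppose $p$ is linear on each cone $\{0\le\varsigma_1x_{\pi(1)}\le\dots\le\varsigma_nx_{\pi(n)}\}$, where $\pi$ is a permutation and $\varsigma\in\{\pm1\}^n$. Then $\chi(p)\le2n$.*

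(ii) *Suppose $D\subseteq[-k,k]^n$ has integer vertices and is defined by integer inequalities whose coefficient vectors have $\ell_1$ norm at most $\Delta$. Then $\chi(p)\le(n+1)\Delta k$.*

*Proof.* (i) Let $P$ be the sum of the segments $[-d,d]$ over the generators $d=2e_i$ and $d=e_i\pm e_j$ with $i<j$. Then $P\subseteq[-2n,2n]^n$, and its maximal normal cones are the stated cones. The face $F(x)$ is a translate of the sum of the segments with $d\perp x$. Let $s_{F(x)}$ be its center.

By symmetry, assume $x\ge0$. The generators orthogonal to $x$ span the vectors $v$ that sum to zero on each block of equal positive entries of $x$. On such a block of size $k\ge2$,
$$v=\sum_{i<j}k^{-1}(v_i-v_j)(e_i-e_j).$$
On the block of zeros, $v=\sum_i(v_i/2)\,2e_i$. If $\|v\|_\infty<1$, all these coefficients lie in $[-1,1]$. Hence $P$ is a model.

(ii) Given a face $F$ of $D$, average $\dim F+1$ affinely independent vertices of $F$. Every inequality that is not tight on all of $F$ has slack at least $1/(n+1)$ at this point. Hence $(n+1)\Delta D$ is a model. ∎

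Part (i) covers the following penalties, with arbitrary admissible weights, and all their sums:

- the sorted $\ell_1$ norm;
- the penalty $\sum_i\alpha_i|x_i|+\sum_{i<j}\beta_{ij}|x_i-x_j|$;
- overlapping $\ell_1/\ell_\infty$ group norms;
- the norms obtained from Lovász extensions of nondecreasing submodular functions [3].

For the rest of this section, fix a model $P\subseteq[-R,R]^n$. We smooth its support function so that the gradient detects the face $F(x)$.

**Lemma 3.3.** *There are smooth convex functions $\psi_\eta$, $\eta>0$, each with a bounded Hessian and with $\nabla\psi_\eta\in P$, such that:*

(i) *as $\eta\downarrow0$, $\nabla\psi_\eta(x)$ converges to a point of $F(x)$ within $\ell_\infty$ distance $1/2$ of $s_{F(x)}$;*

(ii) *$\nabla^2\psi_\eta(x)x$ is bounded uniformly in $(x,\eta)$, and it tends to zero for each $x$ as $\eta\downarrow0$.*

*Proof.* For $B\ge1$ put
$$\psi_\eta(x)=\eta\log\sum_FB^{\dim F}\exp(\langle s_F,x\rangle/\eta).$$
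Let $z_F=(\max_{v\in P}\langle v,x\rangle-\langle s_F,x\rangle)/\eta\ge0$. Since $s_F$ is in the relative interior of $F$, we have $z_F=0$ exactly when $F\subseteq F(x)$.

Give the faces probabilities proportional to $B^{\dim F}e^{-z_F}$. The normalizing sum is at least one. Then $\nabla\psi_\eta$ is the mean of $s_F$, and $\eta\nabla^2\psi_\eta$ is its covariance. As $\eta\downarrow0$, the mean tends to the average of $\{s_F\mid F\subseteq F(x)\}$ with weights $B^{\dim F}$. For $B$ large, depending only on $P$, this gives (i). Finally, $\nabla^2\psi_\eta(x)x=-\operatorname{Cov}(s_F,z_F)$ has $\ell_\infty$ norm at most $2R\sum_FB^{\dim F}z_Fe^{-z_F}$, which gives (ii). ∎

### 3.2. A trace bound for the number of breakpoints

To avoid singular systems, we add $\frac\varepsilon2\|x\|^2$ to the objective of (P$_\lambda$), with $0<\varepsilon\le1$. Until Theorem 3.6, $x=x(A,\lambda)$ denotes the unique solution of this problem, and $y=b-Ax$. Put

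$$\tilde A=\begin{pmatrix}A\\ \sqrt\varepsilon I\end{pmatrix},\qquad\tilde y=\begin{pmatrix}y\\-\sqrt\varepsilon x\end{pmatrix},\qquad\omega=1+\max_j\|a_j\|.$$

Comparison with $x=0$ gives $\|\tilde y\|\le\|b\|$. Optimality gives $\langle Ax,y\rangle=\varepsilon\|x\|^2+\lambda p(x)$, so $\|x\|\le\|A\|\|y\|/\varepsilon$. Therefore

$$\|y\|\ge\|b\|/(1+\|A\|^2/\varepsilon)>0.\tag{3.1}$$

Write $p=\langle w_F,\cdot\rangle$ on $\mathcal N_F$. Let $J_F=U(U^T\tilde A^T\tilde AU)^{-1}U^T$, where the columns of $U$ form a basis of $V_F$, with $J_F=0$ if $V_F=\{0\}$. Then $\|J_F\|\le1/\varepsilon$, and $\tilde AJ_F\tilde A^T$ is an orthogonal projector. Stationarity on $V_F$ gives

$$x=J_F(A^Tb-\lambda w_F)\qquad\text{when }F(x)=F.\tag{3.2}$$

Thus $x$ is a continuous selection from finitely many smooth maps. It is locally Lipschitz in $A$ and piecewise affine in $\lambda$. We write $J=J_{F(x)}$ and $H=\nabla^2\psi_\eta(x)$.

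Fix $0<\lambda_1<\lambda_2<\infty$, and let $N_\varepsilon$ be the number of breakpoints of the present $y$ in $(\lambda_1,\lambda_2)$. Define

$$\theta_\varepsilon=\min_{[\lambda_1,\lambda_2]}\frac{\|y\|}{\|\tilde y\|},\qquad I_\eta=\int_{\lambda_1}^{\lambda_2}\omega\|y\|\operatorname{tr}(HJ)\,\frac{d\lambda}\lambda .$$

The integrand is nonnegative because $H$ and $J$ are positive semidefinite. We first show that every breakpoint contributes a fixed amount to $I_\eta$.

**Lemma 3.4.** *For every $A$, we have $\theta_\varepsilon N_\varepsilon\le2\liminf_{\eta\downarrow0}I_\eta$.*

*Proof.* On an interval where $F(x)$ is constant, (3.2) gives $\lambda\dot x=x-JA^Tb=-J\tilde A^T\tilde y$. Hence

$$\dot x\in V_{F(x)},\qquad\lambda\|\tilde A\dot x\|\le\|\tilde y\|.\tag{3.3}$$

Let $\lambda_0$ be a breakpoint and $F=F(x(\lambda_0))$. The map $\lambda\mapsto F(x(\lambda))$ is piecewise constant, and by (3.2) it is not constant near $\lambda_0$. So there is an arbitrarily short interval $\mathcal I$, with endpoints $\lambda_0$ and $\lambda'$, such that $F(x)=F'\ne F$ on $\mathcal I\setminus\{\lambda_0\}$. Since $\mathcal N_{F'}$ is closed, $F'$ is a proper face of $F$.

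By Definition 3.1, the $\ell_\infty$ distance from $s_F$ to $\operatorname{aff}F'$ is at least one. By duality there is $r\in V_{F'}$ with $\|r\|_1=1$ and $\langle r,v-s_F\rangle\ge1$ for all $v\in F'$. Lemma 3.3(i) now gives

$$\frac12\le\lim_{\eta\downarrow0}\big\langle r,\nabla\psi_\eta(x(\lambda'))-\nabla\psi_\eta(x(\lambda_0))\big\rangle\le\liminf_{\eta\downarrow0}\int_{\mathcal I}|r^TH\dot x|\,d\lambda.$$

We have $J_{F'}=\sum_iv_iv_i^T$ for every basis $(v_i)$ of $V_{F'}$ such that the vectors $\tilde Av_i$ are orthonormal. Therefore $v^THv\le\operatorname{tr}(HJ_{F'})\|\tilde Av\|^2$ for all $v\in V_{F'}$. Also $\|\tilde Ar\|\le\omega$. By the Cauchy–Schwarz inequality and (3.3),
$$|r^TH\dot x|\le\operatorname{tr}(HJ)\,\omega\|\tilde y\|/\lambda\qquad\text{on }\mathcal I\setminus\{\lambda_0\}.$$
Choose the intervals $\mathcal I$ disjoint and sum over the breakpoints. ∎

The matrix $J$ may be very large. The next lemma shows that $\|y\|\operatorname{tr}(HJ)$ is nevertheless controlled on average, because it appears in the divergence of a bounded vector field.

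**Lemma 3.5.** *Under Assumption A,*
$$\limsup_{\eta\downarrow0}\mathbb EI_\eta\le CR\,(n+\sqrt{mn})\big(\sigma^{-1}+\sqrt{m+\log n}\,\big)\log(\lambda_2/\lambda_1).$$

*Proof.* Fix $\lambda$ and let $\hat y=y/\|y\|$. Differentiating (3.2) shows that, for almost every $A$, a variation $da$ of the column $a_j$ produces

$$dx=J\big(e_j\langle y,da\rangle-x_jA^Tda\big),\qquad dy=-x_j(I-AJA^T)\,da-AJe_j\langle y,da\rangle.$$

We have $d\hat y=(I-\hat y\hat y^T)\,dy/\|y\|$. The last term of $dy$ contributes nothing to the trace of this map, because $y^T(I-\hat y\hat y^T)=0$. Hence

$$\operatorname{div}_j\hat y=-x_jT,\qquad T:=\frac{\operatorname{tr}\big[(I-\hat y\hat y^T)(I-AJA^T)\big]}{\|y\|}\ge0.\tag{3.4}$$

Note also that $\sum_j\|\nabla_j\omega\|=1$ almost everywhere. By (3.1), the fields used below satisfy the growth conditions of (G1).

*Step 1: a bound on $\mathbb E[\omega\|x\|_1T]$.* Let $\hat y^{(j)}$ be the normalized residual of the same problem with the added constraint $x_j=0$. It is well defined by (3.1), applied to the restriction of $p$, and it does not depend on $a_j$. It equals $\hat y$ whenever $x_j=0$. Therefore
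$$Y_j=\omega\operatorname{sgn}(x_j)\,(\hat y-\hat y^{(j)})$$
is continuous, and hence locally Lipschitz. By (3.4), $\operatorname{div}_jY_j\le2\|\nabla_j\omega\|-\omega|x_j|T$ almost everywhere. Applying (G1) and summing over $j$ gives

$$\mathbb E[\omega\|x\|_1T]\le2+\sigma^{-1}\,\mathbb E\Big[\omega\Big(\|G^T\hat y\|_1+\sum_j|\langle g_j,\hat y^{(j)}\rangle|\Big)\Big].\tag{3.5}$$

*Step 2: the trace identity.* Let $s=\nabla\psi_\eta(x)$ and $X_j=\omega s_j\hat y$. The formula for $dx$ and (3.4) give

$$\sum_j\operatorname{div}_jX_j=\omega\|y\|\operatorname{tr}(HJ)-\omega\,x^THJA^T\hat y-\omega\langle s,x\rangle T+\sum_js_j\langle\nabla_j\omega,\hat y\rangle.$$

Apply (G1). Using $\|s\|_\infty\le R$, (3.5) and $\|G^T\hat y\|_1\le\sqrt n\|G\|$, we obtain

$$\mathbb E[\omega\|y\|\operatorname{tr}(HJ)]\le3R+\frac R\sigma\,\mathbb E\Big[\omega\Big(2\sqrt n\|G\|+\sum_j|\langle g_j,\hat y^{(j)}\rangle|\Big)\Big]+\mathbb E\big[\omega\|Hx\|\,\|A\|/\varepsilon\big].$$

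Each $\langle g_j,\hat y^{(j)}\rangle$ is standard normal. By (G2), $\mathbb E\|G\|^2\le C(m+n)$ and $\mathbb E\omega^2\le C(1+\sigma^2(m+\log n))$. The Cauchy–Schwarz inequality then bounds the first two terms by $CR(n+\sqrt{mn})(\sigma^{-1}+\sqrt{m+\log n})$.

Now integrate against $d\lambda/\lambda$. The integral of the last term tends to zero as $\eta\downarrow0$, by Lemma 3.3(ii) and dominated convergence. ∎

**Theorem 3.6.** *Let $p$ be a finite-valued polyhedral gauge and let Assumption A hold. For all fixed $0<\lambda_1<\lambda_2<\infty$,*

$$\mathbb E\,N(\lambda_1,\lambda_2)\le C\chi(p)\,(n+\sqrt{mn})\big(\sigma^{-1}+\sqrt{m+\log n}\,\big)\log(\lambda_2/\lambda_1).$$

*In particular, if $p$ is as in Proposition 3.2(i), $n\ge m$ and $\sigma\le(m+\log n)^{-1/2}$, then $\mathbb E\,N(\lambda_1,\lambda_2)\le Cn^2\sigma^{-1}\log(\lambda_2/\lambda_1)$.*

*Proof.* Lemmas 3.4 and 3.5 and Fatou's lemma bound $\mathbb E[\theta_\varepsilon N_\varepsilon]$ by the right-hand side, with $R$ in place of $\chi(p)$, uniformly in $\varepsilon$. It remains to let $\varepsilon\downarrow0$. We now mark the quantities of the modified problem with the subscript $\varepsilon$.

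Fix $A$, and let $x$ solve (P$_\lambda$) with residual $y$. The objective of (P$_\lambda$) at $x_\varepsilon$ exceeds its minimum by at least $\frac12\|y_\varepsilon-y\|^2$. Hence
$$\|y_\varepsilon-y\|^2+\varepsilon\|x_\varepsilon\|^2\le\varepsilon\|x\|^2,$$
so $\tilde y_\varepsilon\to(y,0)$ pointwise. By (3.3), these maps are Lipschitz on $[\lambda_1,\lambda_2]$ with constant $\|b\|/\lambda_1$, so the convergence is uniform.

If $y\equiv0$, there are no breakpoints. Otherwise $y$ never vanishes, and $\theta_\varepsilon\to1$. A limit of affine maps is affine, so every neighborhood of a breakpoint of $y$ contains a breakpoint of $y_\varepsilon$ for small $\varepsilon$. Thus $N(\lambda_1,\lambda_2)\le\liminf_{\varepsilon\downarrow0}\theta_\varepsilon N_\varepsilon$. Apply Fatou's lemma and take the infimum over all models. ∎

## 4. A sharp upper bound for the $\ell_1$ norm

In this section $p=\|\cdot\|_1$, Assumption A holds, $n\ge2m\ge4$ and $\sigma\le1$. We normalize $\|b\|=1$, which does not change $N$, and put $L=\log n$ and $t=1/\lambda$.

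For $I\subseteq[n]$, let $u_I(t)$ be the projection of $tb$ onto $Q_I=\{u\mid|\langle a_j,u\rangle|\le1,\ j\in I\}$. It is never zero. Write $u=u_{[n]}$ and $u_{-j}=u_{[n]\setminus\{j\}}$. The breakpoints of $u$ correspond to those of $y$. Define the tight set and the relative velocity by

$$S(t)=\{j\mid|\langle a_j,u(t)\rangle|=1\},\qquad d_I(t)=t\,\dot u_I(t)/\|u_I(t)\|,$$

where the dot denotes the right derivative. We abbreviate $d_I$ in the same way as $u_I$. By (2.1), each piece has the form $u_I=h+tq$ with $h\perp q$, so $\|d_I\|\le1$.

Removing constraints that are not tight does not change a projection. Hence, for $I\subseteq[n]$,

$$I\cap S(t)=\emptyset\iff|\langle a_j,u_{[n]\setminus I}(t)\rangle|<1\ \text{ for all }j\in I,\tag{4.1}$$

and in this case $u=u_{[n]\setminus I}$ near $t$.

We say that $j$ *switches* at $t$ if $j\in S(t)$ and $j\notin S(t')$ for some $t'$ arbitrarily close to $t$. By continuity, this implies

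$$u(t)=u_{-j}(t),\qquad|\langle a_j,u_{-j}(t)\rangle|=1.\tag{4.2}$$

**Lemma 4.1.** *Almost surely, $|S(t)|\le m$ for all $t$, and the breakpoints are exactly the times at which some index switches. Exactly one index switches at each of them, and $\varphi$ is not differentiable there. Moreover, $N\ge m$. A fixed $t$ is almost surely not a breakpoint.*

*Proof.* Almost surely, any $m$ of the vectors $b,a_1,\dots,a_n$ are linearly independent, and no point is tight for $m+1$ constraints.

If no index switches at $t$, then $S$ is constant and $u$ is affine near $t$. Conversely, if $u$ is affine near $t$, then feasibility forces the constraints tight at $t$ to stay tight nearby. The statement about a fixed $t$ follows from (4.2).

Suppose two indices $i\ne j$ switch at $t$. The vector $tb-u$ has a unique representation by the tight columns. By (4.2), this representation involves neither $a_i$ nor $a_j$. Thus $u(t)=v(t)$ for $v=u_{[n]\setminus\{i,j\}}$, and $|\langle a_i,v(t)\rangle|=|\langle a_j,v(t)\rangle|=1$. Given the other columns, the equation for $a_i$ almost surely has finitely many solutions $t$. The independent vector $a_j$ almost surely satisfies its equation at none of them.

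So the tight sets on the two sides of a breakpoint are nested. The two vectors $q$ in (2.1) are then distinct projections of $b$ onto nested subspaces. Their norms differ, and hence $\varphi'$ jumps.

Finally, $S(t)=\emptyset$ for small $t$. Since $Q$ is bounded, $u$ is constant for large $t$. Then $b$ lies in the span of the tight columns, so $|S(t)|=m$. Thus $N\ge m$. ∎

Let $f$ be the standard normal density, and put
$$z_j^\pm=\frac{\pm1-\langle\bar a_j,u_{-j}\rangle}{\sigma\|u_{-j}\|}.$$
Condition on all columns except $a_j$, and apply (G3) to $\langle a_j,u_{-j}(t)\rangle$ on each affine piece of $u_{-j}$. With (4.2), this gives

$$\mathbb EN\le\int_0^\infty\nu(t)\frac{dt}t,\qquad\nu:=\sum_{j,\pm}\mathbb E\Big[f(z_j^\pm)\Big(\frac{|\langle\bar a_j,d_{-j}\rangle|}\sigma+(1+|z_j^\pm|)\|d_{-j}\|\Big)\Big].\tag{4.3}$$

For a deterministic vector $v$, let $\pi_j(v)=\mathbb P(|\langle a_j,v\rangle|\ge1)$. The next lemma shows that most constraints that are likely to become tight are approached slowly. This is the source of the factor $\sqrt m$.

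**Lemma 4.2.** *For each fixed $t$,*
$$\mathbb E\sum_{j\notin S}\pi_j(u)\le m,\qquad\mathbb E\sum_{j\notin S}\pi_j(u)\,|\langle\bar a_j,d\rangle|\le C\sqrt{mL(1+\sigma^2mL)}.$$

*Proof.* By (4.1), the first expectation is at most $\sum_j\mathbb E\pi_j(u_{-j})=\mathbb E|S|\le m$.

For a fixed set $I$, condition on the columns outside $I$. Then (4.1) and the inequality $\prod(1-\pi_j)\le\exp(-\sum\pi_j)$ give

$$\mathbb P\Big(I\cap S=\emptyset,\ \sum_{j\in I}\pi_j(u)\ge s\Big)\le e^{-s}.\tag{4.4}$$

For $0<\theta\le1$, let $W_\theta$ be the sum of $\pi_j(u)$ over all $j\notin S$ with $|\langle\bar a_j,d\rangle|>\theta$. We will cover these indices by a set from a small deterministic family.

By (G2) and a union bound, there is an event $\mathcal E$ of probability at least $1-1/n$ on which every submatrix of $G$ with at most $m$ columns has squared norm at most $C_0mL$. Almost surely $\langle a_j,d\rangle=0$ for all $j\in S$. So on $\mathcal E$,

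$$\sum_{j\in S}\langle\bar a_j,d\rangle^2\le\kappa:=C_0\sigma^2mL.\tag{4.5}$$

Put $\eta=\theta/3$ and start with $v=0$. While some $j$ has $|\langle\bar a_j,d-v\rangle|>\eta$, add $\pm\eta\bar a_j$ to $v$, using the sign of that inner product. Each step lowers $\|d-v\|^2$ by at least $\eta^2$. After at most $\eta^{-2}$ steps we have $|\langle\bar a_j,d-v\rangle|\le\eta$ for all $j$.

The set $I=\{j\mid|\langle\bar a_j,v\rangle|>2\eta\}\setminus S$ contains every index counted in $W_\theta$. Each index removed by subtracting $S$ has $|\langle\bar a_j,d\rangle|>\eta$, so by (4.5) at most $\kappa/\eta^2$ are removed. Hence, on $\mathcal E$, the set $I$ belongs to a deterministic family of at most $(2n+1)^{(1+\kappa)/\eta^2}$ sets.

Take a union bound of (4.4) over this family, and use $W_\theta\le n$ outside $\mathcal E$. This gives $\mathbb EW_\theta\le CL(1+\kappa)/\theta^2$. The second expectation in the lemma therefore equals
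$$\int_0^1\mathbb EW_\theta\,d\theta\le\int_0^\infty\min\{m,\ CL(1+\kappa)/\theta^2\}\,d\theta\le C\sqrt{mL(1+\kappa)}.\qquad∎$$

**Lemma 4.3.** *For all $t>0$, we have $\nu(t)\le C(L\sqrt m/\sigma+mL^{3/2})$.*

*Proof.* Let $Z=2\sqrt L$. The terms of (4.3) with $|z_j^\pm|>Z$ contribute at most $C/\sigma$ in total.

Let $z=z_j^\pm$ satisfy $|z|\le Z$, and write $\pi=\pi_j(u_{-j})$ and $\tau=\sigma\|u_{-j}\|$. The interval $[z_j^-,z_j^+]$ has length $2/\tau$ and Gaussian measure $1-\pi$. Within distance $1/Z$ of $z$ we have $f\ge e^{-3/2}f(z)$. Thus $\min\{\pi,1-\pi\}\ge cf(z)/(Z+\tau)$, which gives
$$f(z)\le C(Z+\tau)\,\pi(1-\pi).$$
Given the other columns, $1-\pi$ is the probability that $j\notin S$. On that event $(u,d)=(u_{-j},d_{-j})$. Therefore

$$\nu\le\frac C\sigma+C\,\mathbb E\Big[(Z+\sigma\|u\|)\sum_{j\notin S}\pi_j(u)\Big(\frac{|\langle\bar a_j,d\rangle|}\sigma+Z\Big)\Big].\tag{4.6}$$

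If $\sigma\|v\|\ge w\ge1$, then $1-\pi_j(v)\le1/w$. Summing over the possible sets $S$ and using (4.1),
$$\mathbb P(\sigma\|u\|\ge w)\le2^nw^{-(n-m)}\le(4/w)^{n/2}.$$
Since $n\ge4$, it follows that $\mathbb E[\sigma\|u\|\mathbf 1\{\sigma\|u\|>8\}]\le16\cdot2^{-n/2}$. The sum in (4.6) is at most $n(\sigma^{-1}+Z)$. We may therefore replace $Z+\sigma\|u\|$ by $Z+8$ at a cost of $C/\sigma$. Lemma 4.2 completes the proof. ∎

It remains to control the two ends of the path.

**Lemma 4.4.** *We have $\nu(t)\le Cnt/\sigma$ for $t\le1/2$, and $\nu(t)\le Cn^3\sigma^{-2}t^{-1/3}$ for $t\ge1$.*

*Proof.* If $t\le1/2$, then $\|u_{-j}\|\le t$ and $|z_j^\pm|\ge1/(2t)$. This gives the first bound.

For the second, fix $j$, let $Q'=Q_{[n]\setminus\{j\}}$, and let $\beta(v)$ be the probability that $\Pi_{Q'}$ is not constant near $tv$. The contribution of $j$ to $\nu(t)$ is at most $C\beta(b)/\sigma$. So it suffices to prove $\beta(b)\le Cn^2t^{-1/3}/\sigma$.

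Choose $m$ of the columns defining $Q'$, and let $\delta_i$ be the distance from the $i$th of them to the span of the others. The dual basis vectors have norms $1/\delta_i$, so all points of $Q'$ have norm at most $\sum_i1/\delta_i$. Since $\mathbb P(\delta_i\le s)\le s/\sigma$, the set $Q'$ lies in the centered ball of radius $r$ except with probability $m^2/(r\sigma)$.

Suppose $Q'$ lies in this ball, and let $v$ be uniform on $b+[-\delta,\delta]^m$. At almost every point, $\Pi_{Q'}$ is locally affine and its Jacobian is an orthogonal projector. The trace of the Jacobian is at least one unless $\Pi_{Q'}$ is locally constant. Integrating each diagonal entry along its own coordinate shows that the mean trace at $tv$ is at most $mr/(t\delta)$. Consequently,
$$\mathbb E_v\beta(v)\le\frac{m^2}{r\sigma}+\frac{mr}{t\delta}.$$

We next compare $\beta(v)$ with $\beta(b)$. If $\|v-b\|\le1/2$, there is a matrix $O$, equal to $\|v\|$ times a rotation, with $Ob=v$ and $\|O-I\|\le3\|v-b\|$. Projections commute with similarities, so $\beta(v)$ is the value of $\beta(b)$ for the matrix $O^TA$. The Kullback–Leibler divergence of the law of $O^TA$ from that of $A$ is
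$$\frac{\|(O^T-I)\bar A\|_F^2}{2\sigma^2}+\frac{mn}2\big(\|v\|^2-1-2\log\|v\|\big)\le\frac{Cmn\|v-b\|^2}{\sigma^2}.$$
Pinsker's inequality gives $|\beta(v)-\beta(b)|\le C\sqrt{mn}\,\|v-b\|/\sigma$. This bound is trivial when $\|v-b\|>1/2$. Since $\|v-b\|\le\sqrt m\,\delta$, the choices $r=t^{1/3}$ and $\delta=t^{-1/3}$ prove the claim. ∎

**Theorem 4.5.** *Let $p=\|\cdot\|_1$, $n\ge2m\ge4$ and $\sigma\le1$. Under Assumption A,*
$$\mathbb EN\le C\Big(\frac{\sqrt m\,\log n}\sigma+m\log^{3/2}n\Big)\log\frac n\sigma.$$

*Proof.* In (4.3), use Lemma 4.3 on $[\sigma/n,(n/\sigma)^9]$. By Lemma 4.4, the rest of the integral is at most $C$. ∎

## 5. Lower bounds

### 5.1. A matching lower bound for the $\ell_1$ norm

In the variable $\xi=tx$, problem (P$_\lambda$) for the $\ell_1$ norm becomes

$$\min_\xi\ \tfrac12\|A\xi-tb\|^2+\|\xi\|_1,\qquad u=tb-A\xi.\tag{5.1}$$

We first build a small, well-conditioned instance that visits $2^K$ supports, each with a margin close to $2^{-K}$.

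**Lemma 5.1.** *For each $K\ge2$ there are $A_0\in\mathbb R^{(3K+2)\times(2K+1)}$, a vector $b_0$, and $\mu\ge c/(K2^K)$ with the following properties.*

(i) *The columns of $A_0$ have norm at most $4$, its least singular value is at least $1/(7K^{3/2})$, and $\|b_0\|\le11$.*

(ii) *There are $2^K$ values $t\in[1/2,3/2]$ at which the solutions of (5.1) for $(A_0,b_0)$ have pairwise different supports. At each of them $\|\xi\|\le18$, and every index $j$ satisfies $\xi_j\ge\mu$ or $|(A_0^Tu)_j|\le1-\mu$.*

*Proof.* Put $r_K=\beta_K=1$, and for $k=K,\dots,1$ let
$$r_{k-1}=2(r_k+\beta_k/K^2),\qquad\beta_{k-1}=r_{k-1}+2\beta_k.$$
By induction, $\beta_k\le(K-k+1)r_k$. Hence $r_{k-1}\le2(1+1/K)r_k$ and $\beta_0\le3(K+1)2^K$. Set $\mu=1/(2\beta_0)$.

Take an orthonormal basis $e_*,e_0,\dots,e_K,e_1^\pm,\dots,e_K^\pm$. For $1\le k\le K$ define

$$o=e_0+\mu\sum_{i=1}^K\beta_ie_i,\qquad z_k^\pm=\pm e_{k-1}-e_k+e_k^\pm/K,\qquad c_k^\pm=\langle z_k^\pm,o\rangle+\mu r_k.$$

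The columns of $A_0$ are $a_*=e_*$ and $a_k^\pm=(1-c_k^\pm)e_*+z_k^\pm$. Let $b_0=10e_*+e_0$.

Since $|c_k^\pm|\le2$, the columns have norm at most $4$. For $x=(x_*,x')$, the coordinates $e_k^\pm$ give $\|x'\|\le K\|A_0x\|$. The coordinate $e_*$ gives $|x_*|\le\|A_0x\|+3\sqrt{2K}\|x'\|$. This proves (i).

For (ii), fix $\varsigma\in\{\pm1\}^K$. Put $v_K=0$ and $\alpha_K=1$, and for $k=K,\dots,1$ let
$$v_{k-1}=\varsigma_k(v_k+r_k+\alpha_k/K^2),\qquad\alpha_{k-1}=v_{k-1}+\beta_{k-1}+\varsigma_k\alpha_k.$$
Downward induction gives $|v_k|\le r_k-1$ and $1\le\alpha_k\le2\beta_k$. Define

$$t=\tfrac12+\mu\alpha_0,\qquad\xi_k^{\varsigma_k}=\mu\alpha_k,\qquad\xi_k^{-\varsigma_k}=0,\qquad\xi_*=10t-1-\sum_{k,\pm}(1-c_k^\pm)\xi_k^\pm.$$

Then $t\in[1/2,3/2]$ and $\sum_{k,\pm}\xi_k^\pm\le2\mu\sum_{k\ge1}\beta_k\le1$, so $1\le\xi_*\le17$. The recursion for $\alpha_k$ gives

$$u=tb_0-A_0\xi=e_*+o+\mu\sum_{k=0}^Kv_ke_k-\frac1K\sum_{k,\pm}\xi_k^\pm e_k^\pm.$$

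Therefore $\langle a_*,u\rangle=1$, and
$$\langle a_k^\pm,u\rangle=1+\mu(\pm v_{k-1}-v_k-r_k)-\xi_k^\pm/K^2.$$
For the sign $\varsigma_k$ this equals $1$. For the opposite sign it equals $1-\mu(|v_{k-1}|+v_k+r_k)$, which lies in $[0,1-2\mu]$.

So $\xi$ satisfies the optimality conditions of (5.1), with the stated margins. Its support determines $\varsigma$. By (i) the solution is unique, so different sign vectors give different values of $t$. ∎

**Theorem 5.2.** *Let $p=\|\cdot\|_1$, $n\ge2m\ge4$ and $2^{-m/4}\le\sigma\le1$. There are $\bar A$ and $b$ as in Assumption A for which*
$$\mathbb EN\ge\frac{c\,(m+\sqrt m/\sigma)}{\log^5(n/\sigma)}.$$

*Proof.* Put $\Lambda=\log(n/\sigma)\ge1$ and $\delta=\sigma\sqrt m$, and let $c_0\in(0,1)$ be a small absolute constant. If $\delta\ge c_0/(4\Lambda^5)$, the bound $N\ge m$ of Lemma 4.1 suffices.

Otherwise, let $K$ be the largest integer with $2^K\le c_0/(\delta\Lambda^4)$. Then $2\le K\le\log_2(1/\sigma)\le\min\{m/4,2\Lambda\}$, and

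$$K^3\delta\le Cc_0\mu.\tag{5.2}$$

Let $l=\lfloor m/(3K+2)\rfloor\ge m/(8K)$. Let $B$ be block diagonal with $l$ copies of $A_0$, padded with zero rows to have $m$ rows. Let $b$ consist of $l$ copies of $b_0$, padded in the same way. Take $\bar A=\frac14[B\ \ 0]$. Scaling $A$ only rescales $\lambda$, so we may work with $4A=[B+E\ \ \ 4\sigma G']$. By (G2), $\|E\|\le16\delta$ with probability at least $3/4$. Assume this bound holds.

Fix one of the $2^K$ values of $t$ from Lemma 5.1. Let $(\bar\xi,\bar u)$ and $(\xi,u)$ solve (5.1) for the matrices $B$ and $B+E$, respectively. Put $\bar w=B^T\bar u$, $w=(B+E)^Tu$ and $\Delta=\xi-\bar\xi$. The norms of $\bar\xi,\bar u,u$ are at most $18\sqrt l$. By (5.2), for small $c_0$ the least singular value of $B+E$ is at least $1/(14K^{3/2})$.

We have $u-\bar u=-(B+E)\Delta-E\bar\xi$. Monotonicity of the subdifferential of $\|\cdot\|_1$ gives
$$0\le\langle\Delta,w-\bar w\rangle=-\|(B+E)\Delta\|^2-\langle(B+E)\Delta,E\bar\xi\rangle+\langle E\Delta,\bar u\rangle.$$
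It follows that $\|(B+E)\Delta\|$ and $\|u-\bar u\|$ are at most $CK^{3/2}\delta\sqrt l$. Since $\|B\|\le4\sqrt{2K+1}$, we obtain
$$\|\xi-\bar\xi\|^2+\|w-\bar w\|^2\le CK^6\delta^2l\le\mu^2l/4,$$
where the last step uses (5.2) with $c_0$ small. So at most $l/4$ blocks contain an error of size $\mu$ or more. In all other blocks, the tight set equals the unperturbed support.

The columns of $4\sigma G'$ are independent of $u$, and their inner products with $u$ have standard deviation at most $72\delta$. The probability that one of them reaches absolute value $1$ at one of the $2^K$ times is at most $2n2^Ke^{-c/\delta^2}$. This is at most $1/4$ for small $c_0$, because $n2^K\le e^\Lambda$ and $\delta\le c_0/\Lambda$. Outside this event, $u$ is also the residual of the full problem at all $2^K$ times.

Thus, with probability at least $1/2$, the tight sets at any two consecutive such times differ in at least $l/2$ indices. By Lemma 4.1, each of these indices needs its own breakpoint strictly between the two times. Hence
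$$N\ge(2^K-1)\,l/2\ge\frac{cm}{\delta\Lambda^5}=\frac{c\sqrt m}{\sigma\Lambda^5}.$$
Since $m\le\sqrt m/\sigma$ in the present case, the theorem follows. ∎

The breakpoints just constructed lie in an interval with $\lambda_2/\lambda_1=3$. Take $m=\lceil4\log_2(1/\sigma)\rceil$ and $n=2m$, and let $\sigma\downarrow0$. Then Theorem 3.6 fails if $\sigma^{-1}$ is replaced by $\sigma^{-a}$ with $a<1$, even when any polynomial factor in $m$ and $n$ is allowed.

### 5.2. The dependence on the gauge

Perturbing $A$ does not give a bound that is uniform over all polyhedral gauges.

**Proposition 5.3.** *Let $m=n=2$, and let $p_k$ be the support function of a regular $2k$-gon inscribed in the unit circle, $k\ge2$. Then $\chi(p_k)\le Ck$. For any fixed $\bar A,b,\sigma$ as in Assumption A and any $0<\lambda_1<\lambda_2<\infty$,*
$$\liminf_{k\to\infty}k^{-1}\,\mathbb E\,N(\lambda_1,\lambda_2)>0.$$

*Proof.* The polygon scaled by $Ck$ is a model of $p_k$.

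With positive probability, $A$ is invertible, $\|A^Tb\|>\lambda_2$, and $A^Tb$ is not an eigenvector of $A^TA$. Fix such an $A$. For the Euclidean norm, the solutions at $\lambda_1$ and $\lambda_2$ have the form $(A^TA+\kappa I)^{-1}A^Tb$ with different values of $\kappa$. They are therefore nonzero and not parallel.

The solutions for $p_k$ converge to these two vectors. For large $k$ the path between them avoids the origin, because $p_k(x(\lambda))$ is nonincreasing. So it passes through the interiors of at least $c(A)k$ normal cones of vertices $w$ of the polygon, where $c(A)>0$. In the cone of $w$ we have $\dot y=A^{-T}w$, and these slopes are distinct. Fatou's lemma completes the proof. ∎

## 6. A secant method with exact termination for (CP)

Formula (2.1) suggests taking secant steps in the variables $(\lambda^2,\varphi^2)$. We assume that each subproblem (P$_\lambda$) is solved exactly, for example by the adaptive sieving scheme used in [14].

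**Algorithm 1.** The input is $0<\lambda_1<\lambda_2$. Unless $\varphi(\lambda_1)<\varrho<\varphi(\lambda_2)$, stop and report an invalid bracket. Otherwise set $(\underline\lambda,\overline\lambda)=(\lambda_1,\lambda_2)$ and repeat the following round.

1. Compute $\lambda>0$ from
$$\lambda^2=\underline\lambda^2+(\overline\lambda^2-\underline\lambda^2)\,\frac{\varrho^2-\varphi(\underline\lambda)^2}{\varphi(\overline\lambda)^2-\varphi(\underline\lambda)^2}.$$
2. If $\varphi(\lambda)=\varrho$, return $x(\lambda)$. If $\varphi(\lambda)<\varrho$, set $\underline\lambda=\lambda$. Otherwise set $\overline\lambda=\lambda$.
3. Carry out step 2 once more, with $\lambda=(\underline\lambda\,\overline\lambda)^{1/2}$.

**Theorem 6.1.** *Let $p$ be a finite-valued polyhedral gauge, and let Assumption A hold with $\sigma\le1$. Fix $\lambda_1<\lambda_2$ and put $\ell=\log(\lambda_2/\lambda_1)$. Suppose that $\log\varrho$ is independent of $A$ and has a density bounded by $\vartheta$. Then Algorithm 1 terminates, and it returns an exact solution of (CP) whenever the bracket is valid. The expected number of subproblems is at most*
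$$C\log\big(2+\vartheta\,\ell^2\chi(p)\,m^2n^2/\sigma\big).$$

*Proof.* If the current bracket has no breakpoint in its interior, then step 1 returns the root, by (2.1).

After $k$ rounds the bracket has logarithmic length at most $2^{-k}\ell$. If round $k+1$ does not terminate, that bracket contains a breakpoint $\lambda_0$. By Lemma 2.1,
$$|\log\varphi(\lambda_0)-\log\varrho|\le2^{-k}\ell.$$
Given $A$, this has probability at most $2^{1-k}\vartheta\ell\,N(\lambda_1,\lambda_2)$. The expected number of rounds is therefore at most
$$1+\sum_{k\ge0}\min\{1,\ 2^{1-k}\vartheta\ell\,\mathbb EN(\lambda_1,\lambda_2)\},$$
so termination is almost sure. Theorem 3.6 gives the stated bound. ∎

Termination in Theorem 6.1 is meant with probability one, as the proof shows.

## 7. Conclusion

Under Gaussian perturbation of the matrix, the level-set value function has polynomially many breakpoints per unit of $\log\lambda$ in expectation, provided $\chi(p)$ is polynomial. This includes the sorted $\ell_1$, fused and submodular penalties with arbitrary weights. For the $\ell_1$ norm with $n\ge2m\ge4$ and $2^{-m/4}\le\sigma\le1$, the smoothed number of breakpoints on the whole path is $m+\sqrt m/\sigma$ up to logarithms.

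Three questions remain open. We do not know the best power of $n$ for the sorted $\ell_1$ norm. Theorem 3.6 concerns a bounded range of $\log\lambda$, and we have not extended it to the whole path. Finally, our model fixes $b$ before the perturbation, so it does not cover responses generated from the perturbed matrix.
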